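\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\arccot}{arccot}

\title{Sharp bounds for the extinction probability of a Markovian binary tree beyond the Kantorovich threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extinction probability of a Markovian Binary Tree (MBT) with $n$ phases solves a Quadratic Vector Equation (QVE). Guo, Cai, Qian and Xu gave a perturbation bound and an error bound for it, each of which requires a Kantorovich number $\beta$ to be at most $1/4$. We prove explicit bounds for $\beta>1/4$ and construct MBTs that attain their limiting constants. Consider positive approximations at which the fixed point map has a Jacobian of spectral radius below one. In the limit where the first order error estimate is small compared with every entry of the approximation, the worst ratio of the error to that estimate is, for $n\ge2$, exactly
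\[
C_n(\beta)=\frac{1+\tau\cot(2^{1-n}\arccot\tau)}{2\beta},\qquad \tau=\sqrt{4\beta-1}.
\]
For perturbations of a supercritical positive regular MBT, in a corresponding small perturbation limit, the worst ratio is exactly $C_{n-1}(\beta)$ for $n\ge3$. Both constants grow like $2^n$ for every fixed $\beta>1/4$. Hence the threshold $1/4$ cannot be raised without losing a factor exponential in $n$.

\vspace{2mm}\noindent\textbf{Keywords.} Markovian binary tree, quadratic vector equation, error bound, perturbation bound, Kantorovich condition
\end{abstract}

\section{Introduction}\label{sec:intro}

We begin with notation. Inequalities between vectors or matrices, strict ones included, hold entry by entry. We write $\|\cdot\|$ for the infinity norm, $\rho(\cdot)$ for the spectral radius, $e$ for the vector of ones, and $u^+$ for the entrywise maximum of $u$ and $0$.

A Markovian Binary Tree (MBT) is a multi-type branching process \cite{AN,BKT} whose individuals have phases $1,\dots,n$. An individual in phase $i$ dies with probability $a_i$. With probability $b_{ijk}$ it has a child in phase $j$ and continues in phase $k$. Collect the $b_{ijk}$ in a matrix $B\in\mathbb{R}^{n\times n^2}$. The vector $x^*$ of extinction probabilities is then the minimal nonnegative solution of the Quadratic Vector Equation (QVE)
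\begin{equation}\label{qve}
x=f(x):=a+B(x\otimes x).
\end{equation}
Here an MBT means any pair $a\ge0$, $B\ge0$ with $f(e)=e$. Put $b=\|B\|$ and $J(x)=B(x\otimes I+I\otimes x)$, so that
\begin{equation}\label{taylor}
f(x+z)=f(x)+J(x)z+B(z\otimes z).
\end{equation}
As in \cite{GCQX}, we speak of a supercritical positive regular MBT, or SPR-MBT, when $R=J(e)$ is irreducible and $\rho(R)>1$. Such an MBT has $x^*<e$ and $\rho(J(x^*))<1$; see \cite{HLR} and \cite[Lemmas 2.1 and 2.2]{GCQX}.

The vector $x^*$ can be computed by functional iterations \cite{BKT}, Newton's method \cite{HLR} or the Perron iteration \cite{MP}. Guo, Cai, Qian and Xu \cite{GCQX} studied the accuracy of an approximation $\hat x$ with $\rho(J(\hat x))<1$. Let
\begin{equation}\label{errdata}
r=\hat x-f(\hat x),\quad \gamma=\|r\|,\quad \widehat L=I-J(\hat x),\quad \hat\ell=\|\widehat L^{-1}\|,\quad \hat\beta=\hat\ell^{\,2}b\gamma .
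\end{equation}
Assuming $\hat\beta\le1/4$, and that $\hat x$ lies far enough inside the unit cube, they proved
\begin{equation}\label{old}
\|\hat x-x^*\|\le\frac{2}{1+\sqrt{1-4\hat\beta}}\;\hat\ell\gamma .
\end{equation}
The error is then at most twice the first order estimate $\hat\ell\gamma$. They also bounded the change of $x^*$ when $(a,B)$ is replaced by another SPR-MBT $(\tilde a,\widetilde B)$. With
\begin{equation}\label{perdata}
\delta=\|\widetilde B-B\|,\quad L=I-J(x^*),\quad \ell=\|L^{-1}\|,\quad d=\|e\otimes e-x^*\otimes x^*\|,
\end{equation}
the first order estimate is $\ell d\delta$, and their hypotheses imply $\ell^2\|\widetilde B\|d\delta\le1/4$. These are conditions of Newton--Kantorovich type \cite{OR}. They become restrictive near criticality, where $\ell$ is large. The last row of \cite[Table 3]{GCQX} already has $\hat\beta\approx0.22$, with a residual below $10^{-5}$.

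Other bounds come from work on monotone polynomial systems. The closest one we know is due to Esparza, Kiefer and Luttenberger \cite[Theorem 5.15]{EKL}. For a strongly connected quadratic system and a positive Newton iterate $x^{(k)}$, it bounds the error by
\[
\|x^{(k)}-x^{(k-1)}\|\big/\big(c_{\min}\min\{1,\min\nolimits_i x^{(k)}_i\}\big)^n,
\]
where $c_{\min}$ is the smallest nonzero coefficient. The square root perturbation bound of Stewart, Etessami and Yannakakis \cite[Theorem 2]{SEY} also contains a negative power of $c_{\min}$. Both therefore deteriorate without limit when one coefficient is small. Winkler and Katoen \cite{WK} certify upper bounds for a given system by searching for a vector $u$ with $f(u)\le u$.

We ask what the quantities in \eqref{errdata} and \eqref{perdata} still imply once the threshold $1/4$ is passed. The scalar quadratic used in \cite{GCQX} then has no real root, and we use the minimality of $x^*$ in its place. For $\beta>1/4$ define
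\begin{equation}\label{rec}
G_\beta(t)=t+\sqrt{t^2-(t-1)/\beta},\qquad C_0(\beta)=1,\qquad C_k(\beta)=G_\beta\big(C_{k-1}(\beta)\big).
\end{equation}
Let $\hat m$ and $m$ be the smallest entries of $\hat x$ and $x^*$. Our results are as follows. In the first and third we assume $0<\hat x\le e$ and $\rho(J(\hat x))<1$.
\begin{enumerate}
\item For fixed $n\ge2$, as $\hat\ell\gamma/\hat m\to0$ and $\hat\beta\to\beta_0>1/4$, the largest possible limit of $\|\hat x-x^*\|/(\hat\ell\gamma)$ is $C_n(\beta_0)$.
\item For fixed $n\ge3$ and SPR-MBTs with $m>0$, as $\ell\delta/m\to0$ and $\ell^2bd\delta\to\beta_0>1/4$, the largest possible limit of $\|\tilde x^*-x^*\|/(\ell d\delta)$ is $C_{n-1}(\beta_0)$.
\item For a residual of any size, $\|\hat x-x^*\|\le2^n\hat\ell\gamma/\hat m$. For $n\ge2$ the constant $2^n$ cannot be lowered.
\end{enumerate}
The MBT is allowed to vary in these limits, and none of the bounds involves $c_{\min}$.

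Section~\ref{sec:bound} proves the upper bounds, together with non-asymptotic versions. Section~\ref{sec:ex} constructs the matching SPR-MBTs, and Section~\ref{sec:concl} concludes.

\section{The perturbation bound and error bound}\label{sec:bound}

Both bounds rest on one comparison result, Lemma~\ref{lem:main}, which we establish first.

\subsection{Preliminary}

In this subsection we assume only that $a\ge0$, $B\ge0$ and that \eqref{qve} has a nonnegative solution. The first lemma is standard.

\begin{lemma}[{\cite[Theorem 4 and Lemma 5]{Pol}}]\label{lem:min}
The iterates $f^k(0)$ increase to $x^*$. If $x\ge0$ and $f(x)\le x$, then $x^*\le x$.
\end{lemma}

Overestimates of $x^*$ are easy to control. Let $\hat x\ge0$ and $\zeta=(\hat x-x^*)^+$. Since $0\le\hat x-\zeta\le x^*$, we have $x^*\ge f(\hat x-\zeta)\ge f(\hat x)-J(\hat x)\zeta$ by \eqref{taylor}. Thus
\begin{equation}\label{easy}
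\hat x-x^*\le \hat x-f(\hat x)+J(\hat x)\zeta .
\end{equation}

Underestimates need more work. Say that a matrix $M$ \emph{expands} a vector $v$ if $v\ge0$, $v\ne0$, and $(Mv)_i>v_i$ whenever $v_i>0$. Part (i) below is a form of the known inequality $\rho(J(x^*))\le1$ for $x^*>0$ \cite[Corollary 7]{Pol}. The identity $My=y$ in the proof of (ii) appears in \cite[Remark 2.1]{GCQX}.

\begin{lemma}\label{lem:exp}
\textup{(i)} $J(x^*)$ expands no vector whose support is contained in that of $x^*$.

\textup{(ii)} For an MBT with $x^*>0$, the matrix $J((x^*+e)/2)$ expands no vector.
\end{lemma}

\begin{proof}
(i) Let $v$ be such a vector and put $x=x^*-\sigma v$. For small $\sigma>0$ we have $x\ge0$, and \eqref{taylor} gives $f_i(x)<x_i$ wherever $v_i>0$. Where $v_i=0$ we have $f_i(x)\le f_i(x^*)=x_i$. Lemma~\ref{lem:min} gives $x^*\le x$, which is false.

(ii) Put $y=e-x^*$ and $M=J(x^*+y/2)$. By \eqref{taylor}, $My=f(e)-f(x^*)=y$. Let $Z=\{i:y_i=0\}$. Since $y_i=\sum_{j,k}b_{ijk}(1-x_j^*x_k^*)$, for $i\in Z$ we have $b_{ijk}=0$ unless $j,k\in Z$.

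Suppose $M$ expands $v$, and let $v^Z$ agree with $v$ on $Z$ and vanish elsewhere. Then $(Mv)_i=(J(x^*)v^Z)_i$ for $i\in Z$, so $v^Z=0$ by (i). Hence $v\le\sigma y$, where $\sigma=\max_{i\notin Z}v_i/y_i>0$. At a maximizing index, $(Mv)_i\le\sigma y_i=v_i$, a contradiction.
\end{proof}

We next introduce the constants. For $\beta>1/4$ and $\eta\ge0$ with $(2^n-2)\eta<1$, let
\[
\tau=\sqrt{4\beta-1},\quad \phi=\arccot\tau\in(0,\tfrac\pi2),\quad
\psi=\arctan\frac{\eta\tau}{2\beta+\eta},\quad
\chi(\theta)=\frac{1+\tau\cot\theta}{2\beta},
\]
and define
\begin{equation}\label{Cdef}
\theta_k=2^{1-k}(\phi+\psi)-\psi,\qquad C_k(\beta,\eta)=\chi(\theta_k),\qquad 0\le k\le n.
\end{equation}
We have $\psi\le\eta\tau/(2\beta)=\eta\sin2\phi\le2\eta\phi$, so $\theta_n>0$. Also $\tan\psi<\tau$ gives $\psi<\pi/2-\phi$, so $\theta_0=2\phi+\psi<\pi$. All the angles thus lie in $(0,\pi)$, where $\chi$ is strictly decreasing.

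The map $G_\beta$ is a branch of the inverse of Newton's map for $\beta t^2-t+1$. The first identity below is the classical fact that Newton's method for a quadratic without real roots doubles an angle \cite{Str}.

\begin{lemma}\label{lem:trig}
For $0<\theta<\pi/2$ we have $\chi(\theta)=G_\beta(\chi(2\theta))$. Moreover, $C_k(\beta,0)=C_k(\beta)$. If $\eta>0$, the numbers $c_k=\chi(\theta_k)$ and $t_k=\chi(2\theta_k)$ satisfy, for $1\le k\le n$,
\begin{equation}\label{ident}
t_k\ge1,\qquad c_{k-1}<t_k<c_k,\qquad
t_k^2-(c_k-t_k)^2=t_kc_{k-1}-\frac{t_k-c_{k-1}}{\eta}=\frac{t_k-1}{\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $P=1/(2\beta)$ and $Q=\tau/(2\beta)$. Then $\chi(\theta)=P+Q\cot\theta$ and $P^2+Q^2=2P$. For all $t$ and $c$,
\begin{equation}\label{alg}
tc-(t-1)/\beta=(t-P)(c-P)+Q^2-P(t-c).
\end{equation}
For $t=c=\chi(2\theta)$ the right side is $Q^2/\sin^22\theta$. Since $\cot\theta=\cot2\theta+1/\sin2\theta$, the first assertion follows. Direct substitution gives $\chi(2\phi)=1$, and hence $C_k(\beta,0)=C_k(\beta)$.

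The inequalities in \eqref{ident} follow from $0<\theta_k\le\phi$ and $\theta_{k-1}=2\theta_k+\psi$. The relation $c_k=G_\beta(t_k)$ gives $t_k^2-(c_k-t_k)^2=(t_k-1)/\beta$. Finally, take $t=t_k$ and $c=c_{k-1}$ in \eqref{alg} and use
\[
\cot\alpha\cot(\alpha+\psi)+1=\cot\psi\,\big(\cot\alpha-\cot(\alpha+\psi)\big)
\]
with $\alpha=2\theta_k$. The right side of \eqref{alg} becomes $(Q\cot\psi-P)(t-c)=(t-c)/\eta$.
\end{proof}

Now consider positive vectors $\hat x,g,h$ and a number $\eta>0$ such that
\begin{equation}\label{hyp}
s:=f(\hat x)-\hat x\le g\le(I-J(\hat x))h,\qquad h\le\eta\hat x .
\end{equation}
The vector $h$ is a first order estimate of $z=x^*-\hat x$, and we wish to bound the ratios $w_i=z_i/h_i$. The argument has two steps.
\begin{description}
\item[Step 1.] Cut $z$ at a level $th$, and estimate the action of $J(x^*)$ on the part above the cut.
\item[Step 2.] Show that if one ratio is too large, the ratios leave a wide gap, and a cut in this gap gives a vector that $J(x^*)$ expands.
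\end{description}

\begin{lemma}\label{lem:cut}
Assume \eqref{hyp}. For $t\ge1$ put $u=z-th$ and $v=u^+$. Then
\begin{equation}\label{master}
u_i\le(J(x^*)v)_i+s_i-tg_i+\sum_{j,k}b_{ijk}T_{jk},
\end{equation}
with numbers $T_{jk}=T_{kj}$ that satisfy
\begin{align}
T_{jk}&=\big(t^2-(w_j-t)(w_k-t)\big)h_jh_k &&\text{if } w_j\ge t\text{ and }w_k\ge t,\label{caseA}\\
T_{jk}&\le\big(tw_j-(t-w_j)/\eta\big)h_jh_k &&\text{if } w_j\le t.\label{caseB}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{taylor}, $z=s+J(\hat x)z+B(z\otimes z)$. Subtracting $th\ge tg+tJ(\hat x)h$ gives
\[
u\le s-tg+J(\hat x)u+B(z\otimes z).
\]
This is \eqref{master} with
\[
T_{jk}=\hat x_ju_k+\hat x_ku_j+z_jz_k-x_j^*v_k-x_k^*v_j .
\]
If $u_j,u_k\ge0$, then $T_{jk}=z_jz_k-z_ju_k-z_ku_j=t^2h_jh_k-u_ju_k$, which is \eqref{caseA}. If $u_j\le0$, then $v_j=0$, and substituting $z_k=u_k+th_k$ gives
\[
T_{jk}=\hat x_ku_j+tz_jh_k-x_j^*(v_k-u_k)\le h_ku_j/\eta+tz_jh_k .
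\]
This is \eqref{caseB}.
\end{proof}

\begin{lemma}\label{lem:main}
Assume \eqref{hyp}.

\textup{(i)} If $(2^n-2)\eta<1$ and $B(h\otimes h)\le\beta g$ with $\beta>1/4$, then $x^*-\hat x\le C_n(\beta,\eta)\,h$.

\textup{(ii)} With no further assumption, $x^*-\hat x\le2^n\eta\,x^*$.
\end{lemma}

\begin{proof}
(i) We may assume $s<g$. Indeed, multiplying $g,h,\beta,\eta$ by $1+\sigma$, with $\sigma>0$ small, preserves the hypotheses and makes this inequality strict. The bound is continuous as $\sigma\to0$.

Suppose some ratio $w_i$ is at least $c_n$. The other $n-1$ ratios cannot meet all $n$ disjoint intervals $(c_0,c_1),\dots,(c_{n-1},c_n)$. Choose $p$ such that $(c_{p-1},c_p)$ contains no ratio, and apply Lemma~\ref{lem:cut} with $t=t_p$. For each pair $j,k$, either both ratios are at least $c_p$ or one is at most $c_{p-1}$. Using \eqref{caseA} in the first case and \eqref{caseB} in the second, we get from \eqref{ident}
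\[
T_{jk}\le\frac{t-1}{\beta}\,h_jh_k .
\]
The sum in \eqref{master} is therefore at most $(t-1)g_i$, and
\[
u\le J(x^*)v+s-g<J(x^*)v .
\]
Here $v\ne0$ because $t<c_n$, so $J(x^*)$ expands $v$. Also $v_i>0$ implies $x_i^*>\hat x_i>0$. This contradicts Lemma~\ref{lem:exp}(i).

(ii) Only indices with $z_i>0$ matter. We claim that for these
\begin{equation}\label{infty}
z_i\le2^nh_i+(2^n-2)\eta z_i .
\end{equation}
This is clear if $(2^n-2)\eta\ge1$. Otherwise (i) applies for all large $\beta$, since $g>0$. As $\beta\to\infty$ we have $\tau\phi\to1$ and $\tau\psi\to2\eta$, so
\[
C_n(\beta,\eta)\to\frac{2}{2^{1-n}(1+2\eta)-2\eta}=\frac{2^n}{1-(2^n-2)\eta}.
\]
This proves \eqref{infty}. With $h_i\le\eta\hat x_i$ it yields $z_i\le2^n\eta(\hat x_i+z_i)=2^n\eta x_i^*$.
\end{proof}

\subsection{A perturbation bound}

Increases and decreases of the extinction probability behave differently, so we bound them separately.

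\begin{theorem}\label{thm:per}
Let $(a,B)$ be an SPR-MBT with $m=\min_ix_i^*>0$. Let $(\tilde a,\widetilde B)$ be any other MBT on the same phases, with extinction probability $\tilde x^*$. In the notation \eqref{perdata}, put $\beta=\ell^2bd\delta$ and $\eta=\ell d\delta/m$.
\begin{enumerate}
\item[\textup{(i)}] For every $\delta$, $\ \tilde x^*-x^*\le(2^n\ell d\delta/m)\,e$. If $\beta>1/4$ and $(2^n-2)\eta<1$, then also
\[
\tilde x^*-x^*\le C_n(\beta,\eta)\,\ell d\delta\,e .
\]
\item[\textup{(ii)}] If $2\ell\delta\|x^*\|<1$, then $\displaystyle x^*-\tilde x^*\le\frac{\ell d\delta}{1-2\ell\delta\|x^*\|}\,e$.
\item[\textup{(iii)}] Fix $n\ge2$. Along any sequence of such pairs with $\ell\delta/m\to0$ and $\beta\to\beta_0\in(1/4,\infty)$,
\[
\limsup\frac{\|\tilde x^*-x^*\|}{\ell d\delta}\le C_{n-1}(\beta_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\bar B$ be the entrywise minimum of $B$ and $\widetilde B$, and let $\bar a=e-\bar B(e\otimes e)$. This is an MBT, and we mark its quantities with a bar. For $0\le x\le e$, the vector $\bar f(x)=e-\bar B(e\otimes e-x\otimes x)$ dominates both $f(x)$ and $\tilde f(x)$. By Lemma~\ref{lem:min}, $\bar x^*$ dominates both $x^*$ and $\tilde x^*$.

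Take $\hat x=x^*$, $g=d\delta e$ and $h=L^{-1}g$. Since $L^{-1}\ge I$, we have $h>0$ and $\|h\|=\ell d\delta$. Furthermore,
\begin{gather*}
\bar f(x^*)-x^*=(B-\bar B)(e\otimes e-x^*\otimes x^*)\le g=Lh\le(I-\bar J(x^*))h,\\
h\le\eta x^*,\qquad \bar B(h\otimes h)\le b(\ell d\delta)^2e=\beta g .
\end{gather*}
Lemma~\ref{lem:main}, applied to $(\bar a,\bar B)$, gives both assertions.

(ii) Put $\zeta=(x^*-\tilde x^*)^+$. Inequality \eqref{easy} for $\tilde f$, with $\hat x=x^*$, gives
\[
\zeta\le d\delta e+J(x^*)\zeta+2\delta\|x^*\|\,\|\zeta\|\,e .
\]
Hence $\|\zeta\|\le\ell\delta(d+2\|x^*\|\,\|\zeta\|)$, as required.

(iii) By (ii), decreases contribute at most $1$ to the upper limit. For increases, keep the notation of (i), and put $z=\bar x^*-x^*\ge0$, $w_i=z_i/h_i$ and $y=e-\bar x^*$. Since $\eta\to0$, Lemma~\ref{lem:main}(i) shows that the $w_i$ are eventually bounded. Passing to a subsequence, we may assume that $w_i\to w_i^\infty$ for all $i$, and that $x^*_{i_0}=m$ for a fixed index $i_0$. It suffices to prove $W:=\max_iw_i^\infty\le C_{n-1}(\beta_0)$.

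We have $d=1-m^2\le2(1-m)$, so $y_{i_0}\ge d/2-w_{i_0}\ell d\delta$. Because $\ell\delta\to0$,
\begin{equation}\label{far}
y_{i_0}/\|h\|\to\infty .
\end{equation}
This will allow us to leave out the index $i_0$ when looking for a gap.

Suppose $W>C_{n-1}(\beta_0)$, and write $G=G_{\beta_0}$. By the continuity of $G$, there are numbers $\xi_0,\dots,\xi_{n-1}$, all different from $w_{i_0}^\infty$, with
\[
\xi_0>1,\qquad \xi_p>G(\xi_{p-1})\quad(1\le p\le n-1),\qquad \xi_{n-1}<W .
\]
The $n$ intervals $[\xi_p,G(\xi_p)]$ are disjoint. One of them, say $[t,G(t)]$, contains no $w_i^\infty$ with $i\ne i_0$. In particular no $w_i^\infty$ equals $t$.

Apply Lemma~\ref{lem:cut} to $(\bar a,\bar B)$ with this $t$. We claim that for some $\beta'>\beta_0$, eventually
\begin{equation}\label{claim}
T_{jk}-\tfrac12(y_jv_k+y_kv_j)\le\frac{t-1}{\beta'}\,h_jh_k\qquad\text{for all }j,k.
\end{equation}
Up to symmetry there are three cases.
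\begin{itemize}
\item If $w_j^\infty<t$, then \eqref{caseB} and $\eta\to0$ show that eventually $T_{jk}<0$.
\item If $w_j^\infty,w_k^\infty>t$ and $j,k\ne i_0$, then both limits exceed $G(t)$. By \eqref{caseA}, the limit of $T_{jk}/(h_jh_k)$ is strictly below $t^2-(G(t)-t)^2=(t-1)/\beta_0$.
\item If $w_j^\infty,w_k^\infty>t$ and $k=i_0$, then by \eqref{caseA} the left side of \eqref{claim} is eventually at most $h_j\big(t^2\|h\|-\tfrac12y_{i_0}(w_j-t)\big)$. This is eventually negative by \eqref{far}.
\end{itemize}
This proves \eqref{claim}. Eventually $\beta<\beta'$, so \eqref{master} gives
\[
u\le\bar J(\bar x^*+y/2)v-(t-1)(1-\beta/\beta')g<\bar J(\bar x^*+y/2)v .
\]
Eventually $v\ne0$, since $t<W$. As $\bar x^*\ge x^*>0$, this contradicts Lemma~\ref{lem:exp}(ii).
\end{proof}

\begin{remark}~
\begin{enumerate}
\item For fixed $n$, and $m$ bounded away from zero, parts (i) and (ii) give $\|\tilde x^*-x^*\|=O(\ell d\delta)$ for all $\delta\le1/(4\ell)$. The bound in \cite{GCQX} requires $\delta=O(1/(\ell^2d))$. The range is thus wider by a factor of order $\ell d$, which is large for ill-conditioned problems.
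\item Replacing $b$ by $\|\widetilde B\|$, as in \cite{GCQX}, does not change (iii). Indeed $b\ge\rho(R)/2>1/2$, and the two norms differ by at most $\delta\to0$.
\end{enumerate}
\end{remark}

\subsection{An error bound}

We now turn to an approximate solution of a single QVE. Neither irreducibility nor supercriticality is needed here.

\begin{theorem}\label{thm:err}
Let $x^*$ be the extinction probability of an MBT. Let $0<\hat x\le e$ satisfy $\rho(J(\hat x))<1$ and $r\ne0$. In the notation \eqref{errdata}, put $\hat m=\min_i\hat x_i$ and $\hat\eta=\hat\ell\gamma/\hat m$.
\begin{enumerate}
\item[\textup{(i)}] If $\hat\beta>1/4$ and $(2^n-2)\hat\eta<1$, then $\|\hat x-x^*\|\le C_n(\hat\beta,\hat\eta)\,\hat\ell\gamma$.
\item[\textup{(ii)}] For every $\gamma$, $\ \|\hat x-x^*\|\le2^n\hat\ell\gamma/\hat m$.
\item[\textup{(iii)}] Suppose $r\le0$, and let $\nu=\max_i(-\widehat L^{-1}r)_i/\hat x_i$ be the relative size of the Newton correction. Then $\hat x\le x^*$ and
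\[
\frac{\nu}{1+\nu}\le\max_i\frac{x_i^*-\hat x_i}{x_i^*}\le2^n\nu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $g=\gamma e$ and $h=\widehat L^{-1}g$. Since $\widehat L^{-1}\ge I$, we have $h>0$ and $\|h\|=\hat\ell\gamma$. By \eqref{easy}, the vector $\zeta=(\hat x-x^*)^+$ satisfies $\widehat L\zeta\le g$. Hence $\hat x-x^*\le\hat\ell\gamma e$.

In the other direction, \eqref{hyp} holds with $\eta=\hat\eta$, and $B(h\otimes h)\le b(\hat\ell\gamma)^2e=\hat\beta g$. Parts (i) and (ii) now follow from Lemma~\ref{lem:main}, because $C_n(\hat\beta,\hat\eta)\ge1$, $\hat m\le1$ and $x^*\le e$.

If $r\le0$, then \eqref{easy} gives $\widehat L\zeta\le0$, so $\zeta=0$ and $z=x^*-\hat x\ge0$. By \eqref{taylor},
\[
z=\widehat L^{-1}\big({-r}+B(z\otimes z)\big)\ge-\widehat L^{-1}r,
\]
which gives the left inequality in (iii). For the right one, apply Lemma~\ref{lem:main}(ii) with $g=-r+\sigma e$, $h=\widehat L^{-1}g$ and $\eta=\max_ih_i/\hat x_i$, and let $\sigma\downarrow0$.
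\end{proof}

\begin{remark}~
\begin{enumerate}
\item As $\beta\downarrow1/4$, $C_n(\beta,\eta)\to2$ for every admissible $\eta$. Thus (i) joins \eqref{old} continuously.
\item Newton iterates started at $0$ have $r\le0$ \cite[Section 7]{Pol}. Once they are positive, (iii) is a stopping criterion that uses only the correction already computed.
\item Parts (i) and (iii) use neither $f(e)=e$ nor $\hat x\le e$. They hold for every QVE with nonnegative coefficients and a nonnegative solution. This includes the Riccati and queueing equations of \cite{Pol}, after they are written in the form \eqref{qve}.
\end{enumerate}
\end{remark}

\section{Extremal examples}\label{sec:ex}

The examples in this section prove the following theorem.

\begin{theorem}\label{thm:sharp}
Let $\beta_0>1/4$ and $0<\mu<1$.
\begin{enumerate}
\item[\textup{(i)}] For $n\ge2$ there is a sequence of $n$-phase SPR-MBTs, with approximations $0<\hat x<x^*$ and residuals $r<0$, along which
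\[
\hat\eta\to0,\qquad\hat\beta\to\beta_0,\qquad \|\hat x-x^*\|/(\hat\ell\gamma)\to C_n(\beta_0).
\]
\item[\textup{(ii)}] For $n\ge2$ there is a sequence of the same kind along which
\[
\hat m=\mu,\qquad\gamma\to0,\qquad\|\hat x-x^*\|/(\hat\ell\gamma)\to2^{n-1}(1+\mu)/\mu .
\]
\item[\textup{(iii)}] For $n\ge3$ there is a sequence of pairs of $n$-phase SPR-MBTs along which
\[
m\to1,\qquad\ell\delta\to0,\qquad\ell^2bd\delta\to\beta_0,\qquad\|\tilde x^*-x^*\|/(\ell d\delta)\to C_{n-1}(\beta_0).
\]
\end{enumerate}
\end{theorem}

We first build reducible MBTs, for which everything can be computed. The next lemma turns them into SPR-MBTs.

\begin{lemma}\label{lem:spr}
Let $(a,B)$ be an MBT with $a>0$ and $\rho(R)\ge1$, and let $E$ be the $n\times n^2$ matrix of ones. For small $\sigma>0$, the pair $(a-n^2\sigma e,\,B+\sigma E)$ is an SPR-MBT. Its extinction probability $x^*_\sigma$ tends to $x^*$ as $\sigma\to0$.
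\end{lemma}

\begin{proof}
The new pair is an MBT for small $\sigma$. Its mean matrix $R+2n\sigma ee^\top$ is positive, with spectral radius at least $\rho(R)+2n\sigma>1$. Its map $f_\sigma$ satisfies $f_\sigma(x)\le f(x)$ for $0\le x\le e$. So Lemma~\ref{lem:min} gives $f_\sigma^k(0)\le x_\sigma^*\le x^*$ for all $k$. Let $\sigma\to0$ and then $k\to\infty$.
\end{proof}

In the examples, the matrices whose inverses we need are nonsingular, and the inequalities $\hat x<x^*$ and $r<0$ are strict. Hence the quantities in Theorem~\ref{thm:sharp} converge as $\sigma\to0$, and these inequalities persist. For a pair of MBTs we use the same $\sigma$ in both, which preserves $\delta$. It is therefore enough to prove the theorem with MBTs satisfying $a>0$ and $\rho(R)\ge1$.

\paragraph{QVE data.}
We use a chain of critical equations. The idea of such a chain comes from the example of slow Newton convergence in \cite[Section 7]{EKL}. Here the couplings are chosen so that a prescribed error vector has a constant residual.

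Let $z\in(0,1)^n$ satisfy $z_k>z_1$ for $k\ge2$. Put
\[
\gamma=\frac{z_1^2}{2},\qquad q_1=0,\qquad q_k=\frac{z_k^2-z_1^2}{z_k^2+2(1-z_k)z_{k-1}}\in(0,1)\quad(k\ge2),
\]
and consider the MBT
\begin{equation}\label{chain}
f_k(x)=\frac{1-q_k}{2}(1+x_k^2)+q_kx_{k-1}x_k,\qquad k=1,\dots,n,
\end{equation}
where the last term is absent for $k=1$. It has $a>0$, and $R$ is triangular with unit diagonal. From
\[
f_k(x)-x_k=\frac{1-q_k}{2}(1-x_k)^2-q_kx_k(1-x_{k-1})
\]
we see by induction that $e$ is the only solution. Thus $x^*=e$, and $\hat x=e-z$ has error $z$.

Write $A_k=(1-q_k)z_k^2/2$. The choice of $q_k$ means that $q_k(1-z_k)z_{k-1}=A_k-\gamma$, so $r=-\gamma e$. The matrix $\widehat L$ is lower bidiagonal, with
\[
\widehat L_{kk}=(1-q_k)z_k+q_kz_{k-1}\in(0,1),\qquad \widehat L_{k,k-1}=-q_k(1-z_k).
\]
In particular $\rho(J(\hat x))<1$. Let $h=\gamma\widehat L^{-1}e$, so that $\|h\|=\hat\ell\gamma$. In terms of $w_k=z_k/h_k$ and $\lambda_k=\gamma/A_k$, the system $\widehat Lh=\gamma e$ reads
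\begin{equation}\label{wrec}
w_1=2,\qquad w_k=\frac{2+(1-\lambda_k)z_k/(1-z_k)}{\lambda_k+(1-\lambda_k)/w_{k-1}}\quad(k\ge2).
\end{equation}

\begin{example}\label{ex1}
This example proves Theorem~\ref{thm:sharp}(i). Write $C_k=C_k(\beta_0)$, and note that $2=C_1<C_2<\cdots$. Take
\[
z_1=\varepsilon/\sqrt{\beta_0}<2\varepsilon,\qquad z_k=\varepsilon C_k\quad(k\ge2),
\]
and let $\varepsilon\to0$. Then $\gamma=\varepsilon^2/(2\beta_0)$, $q_k=O(\varepsilon)$ and $b\to1/2$. For $k\ge2$ we have $\lambda_k\to1/(\beta_0C_k^2)$.

The recursion \eqref{rec} gives $C_k^2-2C_kC_{k-1}=(1-C_{k-1})/\beta_0$, which can be written as
\[
\frac{1}{\beta_0C_k^2}+\Big(1-\frac{1}{\beta_0C_k^2}\Big)\frac{1}{C_{k-1}}=\frac{2}{C_k}.
\]
By \eqref{wrec} and induction, $w_k\to C_k$. Thus $h_k/\varepsilon\to1$ for $k\ge2$, while $h_1=z_1/2<\varepsilon$. Consequently
\[
\hat\ell\gamma\sim\varepsilon,\qquad\hat\eta\to0,\qquad\hat\beta=b(\hat\ell\gamma)^2/\gamma\to\beta_0,\qquad\|\hat x-x^*\|=\varepsilon C_n .
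\]
\end{example}

\begin{example}\label{ex2}
This example proves Theorem~\ref{thm:sharp}(ii). Take $z_n=1-\mu$. First let $z_1\to0$ with $z_2,\dots,z_n$ fixed. Each $1-q_k$ is then bounded below by a positive multiple of $z_1$, so $\lambda_k=O(z_1)$ for $k\ge2$. By \eqref{wrec},
\[
w_k\to2\prod_{j=2}^k\Big(2+\frac{z_j}{1-z_j}\Big).
\]
Next let $z_2,\dots,z_{n-1}\to0$. Along a diagonal sequence, $h_k\to0$ for $k<n$ and $w_n\to2^{n-1}(1+\mu)/\mu$. Eventually $\hat m=\mu$ and $\|\hat x-x^*\|/(\hat\ell\gamma)=w_n$, as required.

The error thus approaches $(1+\mu)/2$ times the bound of Theorem~\ref{thm:err}(ii). Since eventually $\nu=h_n/\mu$, the same holds for the upper bound in Theorem~\ref{thm:err}(iii). Letting $\mu\to1$ shows that $2^n$ is optimal in both. Letting $\mu\to0$ shows that the factor $1/\hat m$ has the right order.
\end{example}

\begin{example}\label{ex3}
This example proves Theorem~\ref{thm:sharp}(iii). Take the chain of Example~\ref{ex1} with $n-1\ge2$ phases, together with its $\hat x$, $\widehat L$ and $\gamma$. Put $\omega=1-\sqrt\varepsilon$ and $\delta=\gamma/(1-\omega^2)=O(\varepsilon^{3/2})$. The unperturbed MBT is
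\[
x_k=f_k(x)-\delta(1-x_n^2)\quad(k<n),\qquad x_n=\frac{\omega+x_n^2}{1+\omega},
\]
with $f_k$ as in \eqref{chain}. The perturbed MBT is obtained by deleting the terms $\delta(1-x_n^2)$. For small $\varepsilon$, both have positive death probabilities and $\rho(R)\ge2/(1+\omega)>1$. Their distance is $\|\widetilde B-B\|=\delta$.

The last equation has the roots $\omega$ and $1$, so $\tilde x^*=(1,\dots,1,\omega)^\top$. With $x_n=\omega$, the other unperturbed equations become $x_k=f_k(x)-\gamma$. They are solved by $\hat x$. Each $\hat x_k$ is the smaller root of its quadratic, because $\widehat L_{kk}>0$. Hence $x^*=(\hat x^\top,\omega)^\top$. For small $\varepsilon$ this gives $m=\omega$, $d=1-\omega^2$ and $d\delta=\gamma$.

With $\kappa=(1+\omega)/(1-\omega)=O(\varepsilon^{-1/2})$, we have
\[
L=\begin{bmatrix}\widehat L&-2\delta\omega e\\0&1/\kappa\end{bmatrix},\qquad
L^{-1}e=\begin{bmatrix}(1+2\delta\omega\kappa)\widehat L^{-1}e\\ \kappa\end{bmatrix}.
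\]
Since $\hat\ell\sim2\beta_0/\varepsilon$ and $\delta\kappa\to0$, it follows that $\ell\sim\hat\ell$. Also $b\to1/2$. Therefore
\[
\ell d\delta\sim\varepsilon,\qquad\ell\delta=O(\sqrt\varepsilon),\qquad\ell^2bd\delta\to\beta_0,\qquad\|\tilde x^*-x^*\|=\varepsilon C_{n-1}(\beta_0).
\]
This completes the proof of Theorem~\ref{thm:sharp}.
\end{example}

Table~\ref{tab} lists values of the sharp constant. Since $0\le1/\theta-\cot\theta\le1$ on $(0,\pi/2]$, formula \eqref{Cdef} gives
\[
\Big|C_n(\beta)-2^n\,\frac{\sin2\phi}{2\phi}\Big|\le2,\qquad\text{and}\qquad
\frac{\sin2\phi}{2\phi}\sim\frac2\pi\sqrt{4\beta-1}\quad\text{as }\beta\downarrow\tfrac14 .
\]
So $C_n(\beta)$ has order $2^n$ for each fixed $\beta>1/4$. As $n\to\infty$, it stays bounded exactly when $\beta-1/4=O(4^{-n})$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & $4\beta\downarrow1$ & $4\beta=1.01$ & $4\beta=2$ & $4\beta=4$ & $\beta\to\infty$\\
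\hline\hline
2 & 2 & 2.20 & 3.41 & 3.73 & 4\\
3 & 2 & 2.49 & 6.03 & 7.08 & 8\\
5 & 2 & 4.13 & 21.4 & 27.0 & 32\\
9 & 2 & 36.4 & 327 & 424 & 512\\
\hline
\end{tabular}
\caption{The constant $C_n(\beta)$, rounded to three digits}\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

The number $1/4$ in the bounds of \cite{GCQX} is the exact limit for estimates whose constants do not depend on $n$. Beyond it, the first order estimates remain valid under the hypotheses of Theorems~\ref{thm:per} and~\ref{thm:err}, but each phase can cost one application of $G_\beta$. The best constant is $C_n(\beta)$ for the error as $\hat\ell\gamma/\hat m\to0$, when $n\ge2$. It is $C_{n-1}(\beta)$ for perturbations as $\ell\delta/m\to0$, when $n\ge3$.

We do not claim that $C_n(\beta,\eta)$ is optimal among MBTs for fixed $\eta>0$. The extremal MBTs are close to reducible ones, so bounds that also use a measure of irreducibility may be smaller.

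\end{document}
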